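# Sharp oracle thresholds for single-stage group penalties and the advantage of adaptive weights

Claude

*Autonomous unpublished manuscript*

**HIGHLIGHTS**

- For large orthogonal groups, the signal needed for the oracle property is determined over all penalties.
- In this setting, adaptive extremum weights succeed with far weaker signals than any fixed penalty.
- With an orthogonal basis, a non-monotone penalty halves the squared signal needed by the best monotone one.

**ABSTRACT**

Consider varying-coefficient regression with $P$ markers and $J$ basis functions, where each of at most $s$ active markers has a coefficient of at least $a$ standard errors. We ask how large $a$ must be for a global minimizer of penalized least squares to have the oracle property. Assume orthogonal markers, Gaussian errors, $s=P^{\gamma+o(1)}\to\infty$ with $\gamma<1$, and $\log P\ll J\le P^{O(1)}$. The sharp threshold is then $a^2=(1+\sqrt\gamma)\sqrt{J\log P}$. The lower bound covers every penalty, with a data-driven multiplier and a data-driven choice among polynomially many penalties. The adaptive group lasso needs only $a^2$ of order $\log P$. With an orthogonal basis, the threshold doubles for monotone penalties and rises to $J$ for the integrative group lasso with the best nonincreasing weight. We also find the threshold for exponentially long lists of penalties, and prove a lower bound for correlated markers with a non-random penalty.

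*Keywords:* Adaptive group lasso; Integrative group lasso; Lower bound; Non-convex penalty; Oracle property

## 1. Introduction

Pan and Zhao (2016) select markers with large temporary effects by weighting the group lasso (Yuan and Lin, 2006) according to the extremum of each spline coefficient vector. Their adaptive version computes the weights from a first-stage fit, as in Zou (2006). Their integrative version makes the weights part of one non-convex criterion, in the spirit of SCAD (Fan and Li, 2001), and they argue that in fixed dimension it needs weaker conditions. We ask whether a better weight, or any other penalty, can replace the first stage when the basis grows.

For orthogonal markers and $\log P\ll J\le P^{O(1)}$, it cannot. Adaptive weights reproduce the oracle estimator, to any polynomial accuracy, once each active marker has a peak of a sufficiently large multiple of $\sqrt{\log P}$ standard errors. A penalty chosen in advance needs a peak of order $(J\log P)^{1/4}$, and we find the exact constant. Below that level, its global minimizer cannot, uniformly over such signals, both select the right markers and estimate fixed linear contrasts to within $o((J\log P)^{1/4})$ standard errors.

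Earlier lower bounds for penalized estimators restrict the penalty. Bellec (2018) and Celentano and Montanari (2022) treated convex penalties. Zhang et al. (2017) treated local minima of coordinate-separable penalties on specially constructed designs. The risk bounds of Leeb and Pötscher (2008) apply to all sparsistent estimators, so they do not separate one stage from two. On the positive side, Huang et al. (2012) proved the oracle property for the global group MCP minimizer, and Liu et al. (2025) proved it for a two-stage algorithm under double sparsity. We know of no earlier signal threshold that separates a two-stage procedure from the global minimizers of all penalties.

Two works are closest in method. Gribonval and Nikolova (2020) characterized penalized least squares maps as subgradients of convex functions, and showed that some shrinkage rules are not of this form. We use the resulting monotonicity to rule out even a rough statistical approximation. Butucea et al. (2023) studied minimax selection when only the Euclidean norm of each active group is bounded below, where the scale $\sqrt{J\log P}$ reflects a lack of information. We borrow their block priors and their comparison of extreme order statistics. In our problem the information is available, but a penalty cannot use it without distorting the estimate.

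Section 2 gives the definitions, Section 3 the optimal procedures and Section 4 the theorems. Section 5 concludes, and Appendix A contains the proofs.

## 2. Single-stage estimators and signals based on extremum

Let $Y=X\Theta B+E$. The fixed $n\times P$ matrix $X$ has columns $x_p$ with $\|x_p\|^2=n$. The $J\times T$ basis matrix $B$ has rank $J$ and may come from cubic B-splines. The entries of $E$ are independent $N(0,1)$, and there is no intercept. Write $\theta_p\in\mathbb R^J$ for the $p$th row of $\Theta$ and $\mathrm{SSE}=\|Y-X\Theta B\|_F^2$. The adaptive and integrative group lasso minimize, respectively,

$$\mathrm{SSE}+\lambda\sum_p w(\|\hat\theta^0_p\|_\infty)\|\theta_p\|,\tag{1}$$

$$\mathrm{SSE}+\lambda\sum_p w(\|\theta_p\|_\infty)\|\theta_p\|.\tag{2}$$

Here $\hat\theta^0$ is the least squares estimator. Pan and Zhao (2016) take $w(t)=e^{-t/\sigma}$.

Put $H=(nBB')^{1/2}$ and $g_j=H^{-1}e_j$. We scale the basis functions so that $\|g_j\|=1$, which measures each coefficient in units of its one-marker standard error. Define

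$$\mu_p=H\theta_p,\qquad y_p=H^{-1}BY'x_p,\qquad N(z)=\max_j|\langle g_j,z\rangle|.$$

Then $N$ is a norm, $N(z)\le\|z\|$ and $N(\mu_p)=\|\theta_p\|_\infty$. An orthogonal basis corresponds to $H=I$. We use $\mu$ as the parameter, with active set $S=\{p:\mu_p\ne0\}$, and consider the class

$$\mathcal M(s,a)=\{\mu:\ |S|\le s,\ N(\mu_p)\ge a\text{ for all }p\in S\}.$$

Except in Theorem 4.4, we assume

$$X'X=nI,\quad s\to\infty,\quad \frac{\log s}{\log P}\to\gamma\in[0,1),\quad \frac J{\log P}\to\infty,\quad \log J=O(\log P).\tag{3}$$

The vectors $\xi_p=y_p-\mu_p$ are then independent $N(0,I_J)$. Moreover, $\mathrm{SSE}(z)=\|y-z\|^2+\|U\|_F^2$, where the residual $U$ is independent of $y$ and its law does not involve $\mu$. We abbreviate

$$L=\log P,\qquad \Lambda=\sqrt{JL},\qquad u=\sqrt{2\log(2JP^3)}.$$

Thus $u^2=O(L)$, $L=o(\Lambda)$ and $\Lambda=o(J)$.

**Definition 2.1.** An estimator $\hat\mu$ is *single-stage with $M$ penalties* if there are non-random functions $\rho_1,\dots,\rho_M:\mathbb R^{PJ}\to(-\infty,\infty]$ such that, for every $Y$, some index $m$ satisfies

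$$\mathrm{SSE}(\hat\mu)\le\mathrm{SSE}(z)\quad\text{whenever}\quad\rho_m(z)\le\rho_m(\hat\mu).\tag{4}$$

This includes every global minimizer of $\mathrm{SSE}+\lambda\rho_m$ with finite minimum, however $\lambda\ge0$ and $m$ are chosen from the data. It also includes the constrained and square-root versions. The penalties may couple the markers and may depend on $X,B,s,a$. A penalty is *monotone* if it does not increase when the absolute values of the coefficients are reduced. Group lasso, group SCAD, group MCP and group best subset penalties are monotone.

The oracle estimator is $\hat\mu_p^{\rm or}=y_p1\{p\in S\}$. We say that $\hat\mu$ *attains the oracle* if

$$\inf_{\mu\in\mathcal M(s,a)}\mathbb P_\mu(\hat\mu=\hat\mu^{\rm or})\to1.$$

Our lower bounds exclude a much weaker property. Let $\hat S$ be the support of $\hat\mu$, and let

$$\mathcal A_\delta=\big\{\hat S=S,\ \ |\langle v,\hat\mu_p-\mu_p\rangle|\le\delta\text{ for all }p\in S\text{ and all unit }v\in\mathrm{span}(g_1,\mu_p)\big\}.$$

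This event concerns only a fixed plane of contrasts for each active marker. The oracle estimator satisfies it with $\delta=2\sqrt L$, with probability tending to one. We say that $\hat\mu$ *misses the oracle* if

$$\inf_{\mu\in\mathcal M(s,a)}\mathbb P_\mu(\mathcal A_\delta)\to0\quad\text{for every sequence }\delta=o(\sqrt\Lambda).$$

## 3. Estimating procedures

### 3.1. A non-monotone penalty

The optimal single-stage estimator minimizes $\mathrm{SSE}(z)+\sum_ph(z_p)$, where

$$h(z)=c\,1\{z\ne0\}+\tau^2\,1\{0<N(z)<\tau\}.\tag{5}$$

For $\tau=0$ this is group best subset selection. The second term keeps the distinctive feature of (2): the charge falls once the extremum is large. The values of $c$ and $\tau$ are given in the proof of Lemma A.3.

### 3.2. A penalty selected from a list

To interpolate between one and two stages, partition the markers into $\lceil P/n_c\rceil$ cells of size at most $n_c$. Index a list of penalties by triples $(V,D_0,D_1)$. Here $V$ is a union of at most $s$ cells, and $D_0,D_1\subset V$ are disjoint with $|D_0|+|D_1|\le s/L$. The penalty is infinite unless $z$ vanishes on $V^c\cup D_0$, and otherwise equals $\sum_{p\notin D_1}h(z_p)$.

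To select a triple, compute $\tilde S=\{p:N(y_p)>u\}$ and let $V$ be the union of the cells meeting $\tilde S$. Call $p\in V$ *exceptional* if $y_p1\{p\in\tilde S\}$ is not the unique minimizer of $\|y_p-z\|^2+h(z)$. Put the exceptional markers of $\tilde S$ in $D_1$ and the remaining exceptional markers in $D_0$. If this triple is not in the list, use any member of the list.

## 4. Asymptotic properties

Throughout, $\epsilon\in(0,1)$ is fixed and

$$A=(1+\sqrt\gamma)\sqrt{J\log P}.$$

**Theorem 4.1.** *Assume (3).*

1. *If $a^2\le(1-\epsilon)A$, every single-stage estimator with $\log M=O(\log P)$ misses the oracle.*
2. *If $a^2\ge(1+\epsilon)A$, penalty (5) with suitable non-random $c,\tau$ attains the oracle.*
3. *If $a\ge2u+2$ and $K>0$ is fixed, the adaptive group lasso with $w(t)=e^{-t/\sigma}$ and suitable non-random $\lambda,\sigma$ satisfies $\hat S=S$ and $\|\hat\mu-\hat\mu^{\rm or}\|\le P^{-K}$.*
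4. *If $a\ge2u+2$, the global minimizer for some non-random penalty satisfies $\mathcal A_\delta$ with $\delta=O(\sqrt\Lambda)$.*

*Parts 3 and 4 hold with probability tending to one, uniformly over $\mathcal M(s,a)$.*

For a given effect curve, $a^2$ is proportional to $n$. The best penalty therefore needs more observations than adaptive weights, by a factor of order at least $\sqrt{J/\log P}$. Part 4 shows that the tolerance $o(\sqrt\Lambda)$ in part 1 has the right order.

The obstruction can be described informally. Among $P$ inactive markers, some have noise of length about $\sqrt J+\sqrt L$ instead of $\sqrt J$. Fit such a marker by a curve of typical length with an invented peak of height $a$. Compared with data in which the peak is real, the reduction in SSE loses about $2a^2$ from the missing peak and gains about $2\sqrt{JL}$ from the longer noise. The penalty sees only the fitted curve, so it charges the same in both cases. The active marker with the shortest noise contributes the term $\sqrt\gamma$.

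The next result locates the usual penalties and the integrative group lasso relative to this threshold.

**Theorem 4.2.** *Assume (3) and $H=I$.*

1. *If $a^2\le(2-\epsilon)A$, every single-stage estimator with monotone penalties and $\log M=O(\log P)$ misses the oracle. If $a^2\ge(2+\epsilon)A$, suitably tuned group best subset selection attains it.*
2. *If $a^2\le(1-\epsilon)J$, every global minimizer of (2) misses the oracle, even when $\lambda\ge0$ and the nonincreasing weight $w:[0,\infty)\to[0,\infty)$ are chosen from the data. If $a^2\ge(1+\epsilon)J$, a non-random step weight attains it.*

Adaptive weights escape Theorem 4.1 because they can encode the whole support. Any fixed fraction of that information, short of all of it, changes only the constant.

**Theorem 4.3.** *Assume (3), fix $\beta\in(0,1)$, and put*

$$M=\Big\lceil\tbinom Ps^{\beta}\Big\rceil,\qquad A_\beta=\sqrt{(1-\beta)(1-\gamma)J\log P}.$$

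*If $a^2\le(1-\epsilon)A_\beta$, every single-stage estimator with $M$ penalties misses the oracle. If $a^2\ge(1+\epsilon)A_\beta$, the procedure of Section 3.2, suitably tuned, attains the oracle with at most $M$ penalties.*

Table 1 collects these results.

**Table 1.** Squared peak height needed for the oracle property under (3).

| Procedure | Threshold for $a^2$ |
|---|---|
| Integrative group lasso, best nonincreasing weight ($H=I$) | $J$ |
| Best monotone penalty ($H=I$) | $2(1+\sqrt\gamma)\sqrt{J\log P}$ |
| Best penalty | $(1+\sqrt\gamma)\sqrt{J\log P}$ |
| Best list of $\binom Ps^\beta$ penalties, $0<\beta<1$ | $\sqrt{(1-\beta)(1-\gamma)J\log P}$ |
| Adaptive group lasso (to accuracy $P^{-K}$) | $O(\log P)$ |

For one non-random penalty, the obstruction does not require orthogonal markers.

**Theorem 4.4.** *Let $J\to\infty$, let $n$ and $P$ be arbitrary, and put $\Sigma=X'X/n$. Suppose that $1\le\ell=o(J)$ and*

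$$Q=P^{-2}\sum_{p,q}\exp(\ell\,\Sigma_{pq}^2)=O(1).\tag{6}$$

*Let $\hat\mu$ globally minimize $\mathrm{SSE}+\rho$, with finite minimum, for a non-random $\rho$. Suppose that $\mathbb P_0(\hat\mu=0)\to1$. If $a^2\le(1-\epsilon)\sqrt{J\ell}/2$ and $\delta^2=o(\sqrt{J\ell})$, then $\inf_{\mu\in\mathcal M(1,a)}\mathbb P_\mu(\mathcal A_\delta)\to0$.*

Condition (6) holds for every design when $\ell$ is constant. It holds with $\ell=\log P$ when the largest eigenvalue of $\Sigma$ is bounded, because $P^x\le1+xP$ on $[0,1]$ and $\sum_q\Sigma_{pq}^2\le\lambda_{\max}(\Sigma)$. It also holds with $\ell=\log P$ when $\max_{p\ne q}\Sigma_{pq}^2=O(1/\log P)$, which permits $P\gg n$.

## 5. Conclusion

Under (3), no redesign of the integrative penalty matches adaptive weights. With an orthogonal basis, changing the weight alone cannot bring the squared signal below $J$. Changing the whole penalty brings it to $(1+\sqrt\gamma)\sqrt{J\log P}$ and no further. Letting the penalty decrease at large extremum, as Pan and Zhao (2016) do, is worth exactly a factor of two over all monotone penalties.

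These results concern growing groups and global minimizers. When $J=O(\log P)$, all noise vectors have length $O(\sqrt{\log P})$ with high probability, and group best subset selection already works at that order. Refitting after selection is outside Definition 2.1 in general, as is a local minimizer reached from a data-dependent start. We have not determined the sharp constant for correlated markers.

## Appendix A. Proofs

Inequalities are asserted for all sufficiently large dimensions. Write $d=J-1$, $g=g_1$, $\Pi=I-gg'$ and $y_p^\perp=\Pi y_p$.

### A.1. Tail bounds

A union bound gives $\mathbb P(N(\xi_p)>u)\le P^{-3}$. For $x>0$, Laurent and Massart (2000, Lemma 1) and Birgé (2001, Lemma 8.1) give

$$\mathbb P(\chi^2_J\ge J+2\sqrt{Jx}+2x)\le e^{-x},\qquad \mathbb P\big(\chi^2_J(\Delta)\le J+\Delta-2\sqrt{(J+2\Delta)x}\big)\le e^{-x}.\tag{7}$$

Here $\chi_J^2(\Delta)$ has noncentrality $\Delta\ge0$ and is stochastically increasing in $\Delta$. Since $L\to\infty$ and $L=o(d)$, the moderate deviation principle for sums of independent $\chi_1^2$ variables (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives, for fixed $x>0$ and either sign,

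$$\mathbb P\big(\pm(\chi_d-\sqrt d)\ge x\sqrt L\big)=P^{-x^2+o(1)}.\tag{8}$$

### A.2. Accurate estimators follow the noise

All lower bounds use a prior of the following form. Given a possibly random set $S$ with $|S|\le s$, put

$$\mu_p=ag+\nu_p,\qquad \nu_p\sim N\big(0,(b^2/d)\Pi\big)\quad\text{independently for }p\in S.\tag{9}$$

This prior is supported on $\mathcal M(s,a)$. It therefore suffices to show that $\mathbb P(\mathcal A_\delta)\to0$ under the joint law.

For fixed $\eta\in(0,1)$, let $\mathcal E$ be the event that $\hat S=S$ and, for all $p\in S$,

$$|\langle g,\hat\mu_p\rangle-a|\le\delta,\qquad\langle y_p^\perp,\hat\mu_p\rangle\ge(1-\eta)d,\qquad\|\Pi\hat\mu_p\|\le d.$$

Unlike $\mathcal A_\delta$, this event is determined by $(S,Y)$.

**Lemma A.1.** *Suppose that $X'X=nI$ or $|S|=1$. If $d\to\infty$, $\log s=o(d)$, $\delta=o(b)$ and $0<b^2\le d$, then every estimator satisfies $\mathbb P(\mathcal A_\delta)\le\mathbb P(\mathcal E)+o(1)$.*

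*Proof.* By (7), $\max_{p\in S}|\,\|\nu_p\|/b-1|\to0$ in probability. On $\mathcal A_\delta$ we have $|\langle\nu_p,\hat\mu_p\rangle-\|\nu_p\|^2|\le\delta\|\nu_p\|$. Hence there is a non-random $\psi\to0$ such that, outside an event of probability $o(1)$, $\mathcal A_\delta$ implies

$$\langle\nu_p,\hat\mu_p\rangle\in\mathcal I=[(1-\psi)b^2,(1+\psi)b^2]\quad\text{for all }p\in S.$$

Given $(S,Y)$, the vector $\nu_p$ is $N(\kappa y_p^\perp,\kappa\Pi)$, where $\kappa=b^2/(d+b^2)$ lies between $b^2/(2d)$ and $b^2/d$. Thus $\langle\nu_p,\hat\mu_p\rangle$ is conditionally normal, with mean $\kappa\langle y_p^\perp,\hat\mu_p\rangle$ and variance $\kappa\|\Pi\hat\mu_p\|^2$.

The $N(m,\varsigma^2)$ density at $x$ is at most $\min(1/|x-m|,1/\varsigma)$. If $\langle y_p^\perp,\hat\mu_p\rangle<(1-\eta)d$, the mean is at most $(1-\eta)b^2$, so $\mathcal I$ has conditional probability at most $2\psi/(\eta-\psi)$. This also holds when the variance is zero. If $\|\Pi\hat\mu_p\|>d$, the standard deviation is at least $b^2/\sqrt2$, so that probability is at most $3\psi$.

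The other requirements of $\mathcal E$ follow directly from $\mathcal A_\delta$. Applying the two bounds to the first marker that violates $\mathcal E$ gives $\mathbb P(\mathcal A_\delta\setminus\mathcal E)\to0$. ∎

### A.3. A general lower bound

**Proposition A.2.** *Assume (3). Let $k,n_0,n_1\ge1$ and $R\ge2$ be integer sequences with $kn_1\le s$, $k(n_0+n_1)\le P$ and*

$$\frac{\log(n_0/R)}L\to\alpha_0>0,\qquad\frac{\log n_1}L\to\alpha_1,\qquad\limsup\frac{\log(MsJ^2)}{k\log R}<1.$$

*Put $\alpha=\sqrt{\alpha_0}+\sqrt{\alpha_1}$. If $\limsup a^2/\Lambda<\alpha$, every single-stage estimator with $M$ penalties misses the oracle. If $H=I$ and the penalties are monotone, it suffices that $\limsup a^2/\Lambda<2\alpha$.*

*Proof.* Given $\delta=o(\sqrt\Lambda)$, choose $b$ with $\delta=o(b)$ and $b^2=o(\Lambda)$. Fix a small $\eta>0$. Take $k$ disjoint panels of $n_0+n_1$ markers. In each panel, independently choose $n_1$ active markers uniformly at random, and use prior (9). By Lemma A.1 it suffices to show that $\mathbb P(\mathcal E)\to0$.

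Write

$$y_p=(a\iota_p+\zeta_p)g+r_p\omega_p,\qquad\iota_p=1\{p\in S\},\quad r_p=\|y_p^\perp\|.$$

The $\zeta_p$ are standard normal and the $\omega_p$ are uniform on the unit sphere of $g^\perp$. Given $S$, the radii are independent, with law $\chi_d$ for inactive markers and $\sqrt{1+b^2/d}\,\chi_d$ for active ones. Call $(\iota_p,r_p)$ the *mark* of $p$. The marks are exchangeable within panels and independent of $(\zeta,\omega,U)$.

Since $b^2/\sqrt d=o(\sqrt L)$, the factor $\sqrt{1+b^2/d}$ shifts a radius of order $\sqrt d$ by only $o(\sqrt L)$. By (8) and the normal tail bound, the event

$$\mathcal R=\{|\zeta_p|\le3\sqrt L\text{ and }|r_p-\sqrt d|\le3\sqrt L\text{ for all }p\}$$

has probability tending to one.

*Step 1: extreme radii.* In each panel, let $W$ consist of the active marker with the smallest radius and the $R-1$ inactive markers with the largest radii. Call the panel *good* if each of these inactive radii exceeds that active radius by at least $(\alpha-\eta)\sqrt L$.

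By (8), the number of inactive radii above $\sqrt d+(\sqrt{\alpha_0}-\eta/3)\sqrt L$ is binomial, and its mean divided by $R$ tends to infinity. It therefore exceeds $R$ with probability tending to one. With probability tending to one, some active radius is also below $\sqrt d-(\sqrt{\alpha_1}-\eta/3)\sqrt L$. This follows by the same count if $\alpha_1>0$, and from $\chi_d-\sqrt d=O_{\mathbb P}(1)$ if $\alpha_1=0$. By Markov's inequality, the number $G$ of good panels satisfies $G/k\to1$ in probability.

*Step 2: rotations.* In each panel, order $W$ by marker index and rotate the marks cyclically around it, leaving $(\zeta,\omega,U)$ fixed. This defines an action of $\mathbb Z_R^k$ that preserves the sets $W$, the good panels and $\mathcal R$.

Each rotation also preserves the joint law. Indeed, on the invariant event that the sets $W$ take prescribed values, it is a fixed permutation of exchangeable marks. Hence $\mathbb P(\mathcal E)$ equals the expected fraction of rotations for which $\mathcal E$ holds.

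*Step 3: few rotations succeed.* Work on $\mathcal R$ and fix the rotations in the bad panels, leaving $R^G$ configurations. Suppose that two distinct configurations satisfy $\mathcal E$, and satisfy (4) with the same $m$. Denote their active sets, data and estimates by $(S,y,z)$ and $(S^*,y^*,z^*)$, labelled so that $\rho_m(z^*)\le\rho_m(z)$.

The set $D=S^*\setminus S$ is nonempty, and $y_p=y_p^*$ for $p\in S^*\cap S$. For $p\in D$,

$$y_p-y^*_p=-ag+(r_p/r_p^*-1)\Pi y_p^*,\qquad r_p-r_p^*\ge(\alpha-\eta)\sqrt L.$$

Using $\mathcal E$ and $\mathcal R$,

$$\Gamma_p:=(r_p/r_p^*-1)\langle\Pi y_p^*,z_p^*\rangle\ge\frac{(1-\eta)(\alpha-\eta)d\sqrt L}{\sqrt d+3\sqrt L}=\{(1-\eta)(\alpha-\eta)+o(1)\}\Lambda.$$

Put $F(y,z)=2\langle y,z\rangle-\|z\|^2$, the reduction in SSE achieved by $z$. Since $z^*$ vanishes outside $S^*$, (4) gives

$$F(y,z)\ge F(y,z^*)\ge F(y^*,z^*)+2\sum_{p\in D}\{\Gamma_p-a(a+\delta)\}.$$

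In the monotone case, $g=e_1$. Obtain $z^{**}$ from $z^*$ by setting $z^*_{p1}$ to zero for each $p\in D$. Then $\rho_m(z^{**})\le\rho_m(z)$. Since $2(a+\zeta_p)z^*_{p1}-(z^*_{p1})^2\le(a+\zeta_p)^2$, we get

$$F(y,z)\ge F(y,z^{**})\ge F(y^*,z^*)+\sum_{p\in D}\{2\Gamma_p-(a+\zeta_p)^2\}.$$

In either case, for small enough $\eta$, the assumption on $a$ yields $F(y,z)\ge F(y^*,z^*)+2$.

On $\mathcal E\cap\mathcal R$ we have $\|y_p\|\le J$ and $\|z_p\|\le2J$, so $|F(y,z)|\le8sJ^2$. For each $m$, the values of $F$ are at least two apart. Thus at most $9MsJ^2$ of the $R^G$ configurations satisfy $\mathcal E$, and

$$\mathbb P(\mathcal E)\le\mathbb P(\mathcal R^c)+\mathbb E\min\{1,\,9MsJ^2R^{-G}\}.$$

This tends to zero by Step 1 and the condition on $k\log R$. ∎

### A.4. Lower bounds in Theorems 4.1–4.3

*Theorems 4.1(1) and 4.2(1).* Choose $\vartheta\in(0,1)$ with $\sqrt{1-\vartheta}+\sqrt\gamma>(1-\epsilon/2)(1+\sqrt\gamma)$. Since $\log(MsJ^2)=O(L)$, Proposition A.2 applies with a sufficiently large fixed $k$ and

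$$R=\lceil P^\vartheta\rceil,\qquad n_0=\lfloor P/(2k)\rfloor,\qquad n_1=\lfloor s/k\rfloor.$$

Here $\alpha_0=1-\vartheta$ and $\alpha_1=\gamma$, which gives both claims. ∎

*Theorem 4.3.* Take $k=s$, $n_1=1$, $n_0=\lfloor P/(2s)\rfloor$ and $R=\lceil(P/s)^{\beta+\vartheta}\rceil$. As $s\to\infty$, we have $\log(MsJ^2)\sim\beta s\log(P/s)$. Proposition A.2 applies with $\alpha_0=(1-\beta-\vartheta)(1-\gamma)$ and $\alpha_1=0$. A small $\vartheta>0$ gives the claim. ∎

*Theorem 4.2(2).* The class grows as $a$ decreases, so assume $a^2=(1-\epsilon)J$. Use Lemma A.1 with $S=\{1\}$, $\delta=o(b)$, $b^2=o(\Lambda)$ and $\eta<\epsilon/24$. With probability tending to one, $\|y_1^\perp\|$ and $\|y_2\|$ are $(1+o(1))\sqrt J$, and the first coordinate of $y_1$ is strictly largest in absolute value. We show that $\mathcal E$ then fails.

Suppose it holds, and put $z=\hat\mu_1$. The penalty is invariant under signed permutations, so the first coordinate of $z$ attains $\|z\|_\infty$. Otherwise, exchanging two magnitudes and aligning signs with $y_1$ would reduce the loss. Thus $x:=\|z\|_\infty\le a+\delta\le\sqrt J$.

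Put $\lambda_*=\lambda w(x)$. Replacing $\Pi z$ by $(1-t)\Pi z$ leaves the weight unchanged for $0\le t\le1$. The right derivative of the objective at $t=0$ is nonnegative, so

$$0\le\lambda_*\le2\|z\|\Big(\frac{\langle y_1^\perp,\Pi z\rangle}{\|\Pi z\|^2}-1\Big)\le2\|z\|\Big(\frac{\|y_1^\perp\|}{\|\Pi z\|}-1\Big).$$

This gives $\|\Pi z\|\le\|y_1^\perp\|$ and hence $\|z\|\le2\sqrt J$. On $\mathcal E$ we also have $\|\Pi z\|\ge(1-\eta)d/\|y_1^\perp\|$. Therefore $\lambda_*\le8\eta\sqrt J$.

For the inactive marker 2, increase the absolute value of one coordinate of $y_2$ by $x$. The resulting vector has weight at most $w(x)$, so its objective value is at most

$$x^2+\lambda_*(\|y_2\|+x)\le(1-\epsilon+24\eta+o(1))J<\|y_2\|^2.$$

Hence $\hat\mu_2\ne0$, contradicting $\mathcal E$. ∎

### A.5. Upper bounds in Theorems 4.1–4.3

**Lemma A.3.** *Assume (3), and fix $x_0\in(0,1]$ and $x_1\in[0,1]$. If $a^2\ge(1+\epsilon)(\sqrt{x_0}+\sqrt{x_1})\Lambda$, there are non-random $c,\tau$ and a constant $\eta>0$ with the following property. The unique minimizer of $\|y_p-z\|^2+h(z)$ is $\hat\mu_p^{\rm or}$, except with probability at most $P^{-x_0-\eta}$ for an inactive marker and $P^{-x_1-\eta}$ for an active one. If $1+\epsilon$ is replaced by $2+\epsilon$, one can take $\tau=0$.*

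*Proof.* We may assume equality in the condition on $a$, so that $a^2=o(J)$. For small $\eta$, put

$$\tau=a-u,\qquad c=J+a^2-2\sqrt{(J+2a^2)(x_1+2\eta)L}.$$

An active marker has $\|\mu_p\|\ge a$. By (7), except with probability at most $P^{-x_1-2\eta}+P^{-3}$, it has $\|y_p\|^2>c$ and $N(y_p)\ge\tau$. Then $y_p$ has objective value $c$ and is the unique minimizer.

Except with probability at most $P^{-x_0-2\eta}+P^{-3}$, an inactive marker has $N(y_p)\le u$ and

$$\|y_p\|^2\le J+\{2\sqrt{x_0+2\eta}+o(1)\}\Lambda.$$

Every $z\ne0$ then either pays $\tau^2$ in (5) or lies at distance at least $\tau-u$ from $y_p$. Its objective value is at least

$$c+(\tau-u)^2=J+2a^2-\{2\sqrt{x_1+2\eta}+o(1)\}\Lambda,$$

which exceeds $\|y_p\|^2$ for small $\eta$. For $\tau=0$ the lower bound is $c$, and the doubled signal gives the same conclusion. ∎

*Theorems 4.1(2) and 4.2(1).* Apply Lemma A.3 with $x_0=1$ and $x_1=\gamma$. The total failure probability is at most $P^{-\eta}+sP^{-\gamma-\eta}\to0$. ∎

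*Theorem 4.3.* Choose $\beta_0\in(0,\beta)$ with $\sqrt{1-\beta_0}<(1+\epsilon)\sqrt{1-\beta}$, and take $n_c=\lceil(P/s)^{1-\beta_0}\rceil$. The logarithm of the length of the list is at most

$$s\log\big(e\lceil P/n_c\rceil/s\big)+(s/L)\log(2P+1)=(\beta_0+o(1))s\log(P/s)\le\log M.$$

Tune $h$ by Lemma A.3 with $x_0=(1-\beta_0)(1-\gamma)$ and $x_1=0$. Since $a>2u$, we have $\tilde S=S$ with probability tending to one. The union of the cells meeting $S$ is non-random and has at most $sn_c=sP^{x_0+o(1)}$ elements. The expected number of its markers for which the conclusion of Lemma A.3 fails is at most $sP^{-\eta+o(1)}=o(s/L)$. By Markov's inequality, the selected triple is in the list with probability tending to one. On these events its unique minimizer is $\hat\mu^{\rm or}$. ∎

For the remaining upper bounds, work on the event that $N(\xi_p)\le u$ and $\|\xi_p\|^2<J+5\Lambda$ for all $p$. Its probability tends to one by Section A.1.

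*Theorem 4.1(3).* Take $\lambda=e^{(u+1)/\sigma}$. Marker $p$ minimizes $\|y_p-z\|^2+\lambda_p\|H^{-1}z\|$, where $\lambda_p\ge e^{1/\sigma}$ for inactive markers and $\lambda_p\le e^{-1/\sigma}$ for active ones. The solution is zero if $\lambda_p\ge2\|H\|\,\|y_p\|$, and it is always within $\lambda_p\|H^{-1}\|/2$ of $y_p$. A sufficiently small non-random $\sigma$ gives the claim. ∎

*Theorem 4.1(4).* Charge each marker $0$ at the origin, $(u+1)^2$ elsewhere on the lines $\mathbb Rg_j$, and $J+5\Lambda$ off these lines. A minimizer is $0$, $y_p$, or the projection of $y_p$ on one of the lines. Comparing these candidates gives $\hat S=S$. If $\hat\mu_p=y_p$, the error is that of the oracle.

If $\hat\mu_p$ is the projection on $\mathbb Rg_j$, then $\mathrm{dist}^2(y_p,\mathbb Rg_j)\le J+5\Lambda$. Put $\Delta=\mathrm{dist}^2(\mu_p,\mathbb Rg_j)$ and $x=\log(JP^2)=O(L)$. By (7) and a union bound over $p$ and $j$, with probability tending to one all such markers satisfy

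$$d+\Delta-2\sqrt{(d+2\Delta)x}\le J+5\Lambda.$$

Thus $\Delta=O(\Lambda)$, and $\|\hat\mu_p-\mu_p\|^2\le\Delta+u^2=O(\Lambda)$. ∎

*Theorem 4.2(2).* Take $\lambda w(t)=3\sqrt J\,1\{t<a-u\}$. For an active marker, $y_p$ has objective value zero. For an inactive marker, any $z$ with $\|z\|_\infty\ge a-u$ has loss at least $(a-2u)^2>\|y_p\|^2$. Any other nonzero $z$ is worse than zero, because $3\sqrt J\ge2\|y_p\|$. ∎

### A.6. Proof of Theorem 4.4

Put $\bar x_p=x_p/\sqrt n$ and $Z=\sqrt n\,YB'H^{-1}$. Then $Z$ equals $\sum_p\bar x_p\mu_p'$ plus a standard Gaussian matrix, and $y_p=Z'\bar x_p$. Up to a term free of $z$, we have $\mathrm{SSE}(z)=\|Z-\sum_p\bar x_pz_p'\|_F^2$. The part of $Y$ orthogonal to the rows of $B$ is independent of $Z$ and $\mu$, and is held fixed below.

Use prior (9) with $S=\{p\}$ and $p$ uniform. Choose $b$ with $\delta=o(b)$ and $b^2=o(\sqrt{J\ell})$. Put $t=\sqrt{\ell/J}$ and define $\phi>0$ by $(1+\phi)^2(1+b^2/d)=1+t$. Then $\phi d=(1/2+o(1))\sqrt{J\ell}$. Remove the peak and inflate the remaining part of the marker:

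$$\tilde Z=Z+\bar x_p(\phi y_p^\perp-ag)'.$$

Given $p$, the vector $\tilde Zg$ is standard normal. Along an orthonormal basis of $g^\perp$, the other $d$ columns of $\tilde Z$ are $N(0,I_n+t\bar x_p\bar x_p')$, and all $J$ columns are independent.

We apply the usual second moment method (Ingster and Suslina, 2003). Gaussian integration shows that the likelihood ratio of this mixture against the null law has second moment

$$P^{-2}\sum_{p,q}\det(I-t^2\bar x_p\bar x_p'\bar x_q\bar x_q')^{-d/2}=P^{-2}\sum_{p,q}(1-t^2\Sigma_{pq}^2)^{-d/2}\le Q,$$

where we used $t^2\le1/2$. By the Cauchy–Schwarz inequality,

$$\mathbb P\{\hat\mu(\tilde Z)\ne0\}\le\{Q\,\mathbb P_0(\hat\mu\ne0)\}^{1/2}\to0.$$

Suppose that $\mathcal E$ holds for $z=\hat\mu(Z)$ and that $\hat\mu(\tilde Z)=0$. Compare $z$ with $0$ at $Z$, compare $0$ with $z$ at $\tilde Z$, and add the two inequalities. The penalties cancel, leaving $\langle Z-\tilde Z,\bar x_pz_p'\rangle\ge0$. Therefore

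$$a(a+\delta)\ge a\langle g,z_p\rangle\ge\phi\langle y_p^\perp,z_p\rangle\ge(1-\eta)(1/2+o(1))\sqrt{J\ell}.$$

This is impossible for $\eta<\epsilon$. Hence $\mathbb P(\mathcal E)\to0$, and Lemma A.1 with $s=1$ completes the proof. ∎
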